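# The Derivative-Free MLSCD Method for Monotone Equations That Need Not Have a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free MLSCD method of Ibrahim et al. (Filomat, 36(6), 2011–2024) is designed for a monotone equation $G(w)=0$ on a closed convex set $E$. Its convergence proof requires an exact solution. We remove this requirement without changing the method. For monotone, uniformly continuous $G$, we show that $\liminf\|G(w_k)\|=0$ whenever $\inf_{p\in E}(1+\|p\|)\|G(p)\|=0$. Under a transversality condition on the boundary of $E$, the weaker condition $\inf_E\|G\|=0$ is necessary and sufficient. Transversality holds for unconstrained problems and for the compressive sensing model. If $G$ is transversal and Lipschitz continuous, the root mean square residual over $N$ steps is $O(\|G(p)\|+\|w_0-p\|/\sqrt N)$ for every $p\in E$. If, in addition, $-G$ never points out of $E$ and the initial step-length is small, the last iterate obeys such a bound and $\|G(w_k)\|\to\inf_E\|G\|$. A counterexample and an exponential lower bound, valid for all methods that only evaluate $G$, show that transversality cannot be dropped.

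*Keywords.* Monotone equations, Inconsistent systems, Conjugate gradient method, Projection method, Global convergence, Compressive sensing.

## 1. Introduction

Suppose that a sparse signal is observed through a matrix $A\in\mathbf R^{l\times m}$ with $l<m$, and let $b$ be the vector of noisy measurements. In compressive sensing, a standard estimate of the signal is a solution of

$$\min_x\ \tfrac12\|Ax-b\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1}$$

One family of algorithms for (1) begins by turning it into a system of equations.

### 1.1. Reformulation of the Model

Following Figueiredo et al. [2] and Xiao et al. [3], stack the positive and negative parts of $x$ in a vector $w$, and put

$$H=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\qquad c=\tau\mathbf 1+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix},\qquad G(w)=\min\{w,Hw+c\}. \tag{2}$$

With $n=2m$ and $E=\mathbf R^n_+$, problem (1) is equivalent to

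$$G(w)=0,\qquad w\in E. \tag{3}$$

We study (3) for a general monotone map $G:\mathbf R^n\to\mathbf R^n$ and a nonempty closed convex set $E$.

Solodov and Svaiter [4] solved monotone equations by projecting onto separating hyperplanes, and Wang et al. [5] added convex constraints. Ibrahim et al. [1] combined this technique with the MLSCD direction of Stanimirović et al. [6]. Their main result [1, Theorem 3.4] is that the resulting method, DF-MLSCD, satisfies

$$\liminf_{k\to\infty}\|G(w_k)\|=0 \tag{4}$$

when $G$ is monotone and Lipschitz continuous. The proof also uses a solution of (3), which is fixed in [1, Lemma 3.2]. Some hypothesis of this kind is needed, since (4) forces $\inf_E\|G\|=0$.

Later work on hyperplane projection methods has added acceleration [7], dispensed with Lipschitz continuity [8], and relaxed monotonicity [10]. Related complexity bounds appear in [9]. As far as we know, all of these analyses rely on an exact solution. They say nothing when (3) can only be solved approximately, and little when good approximate solutions are close to the starting point but exact ones are far away.

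Less is known when there is no solution. Solodov and Svaiter [11] showed that the iterates of their hybrid projection-proximal method are then unbounded. For averaged nonexpansive maps, the residual converges to the displacement of least norm, by results of Pazy [12] and of Baillon, Bruck and Reich [13]. Park and Ryu [14] obtained rates in that setting. These are the closest results to ours. They do not apply to DF-MLSCD, whose step depends on the previous direction and, through the line search, is discontinuous in the current point.

We analyze DF-MLSCD for monotone $G$ without assuming that (3) is solvable. Let $p\in E$ be arbitrary, and put $\eta=\|G(p)\|$ and $R=\|w_0-p\|$. For Lipschitz continuous $G$ we prove the following bounds. The implied constants depend only on the Lipschitz constant, the parameters of the method and, in the second row, the transversality constant.

| Additional hypothesis | Residual after $N$ steps | Bound |
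|---|---|---|
| none | smallest | $O(\eta+\sqrt{\eta R}+R/\sqrt N)$ |
| $G$ transversal | root mean square | $O(\eta+R/\sqrt N)$ |
| $G$ inward, small initial step-length | last | $\eta+O((\eta+R)/\sqrt N)$ |

The two boundary conditions are defined in Section 3. Both hold when $E=\mathbf R^n$ and for the map (2). The case $\eta=0$ of the first row already contains [1, Theorem 3.4]. For monotone, uniformly continuous, transversal maps, we show that (4) holds if and only if $\inf_E\|G\|=0$.

The main idea is to replace the fixed solution by a reference point that moves. It starts at $p$ and takes exact proximal steps, with the step sizes produced by the algorithm. Comparison with resolvent sequences is a classical device in semigroup theory [15]. For the last iterate we also adapt the residual-decrease argument developed for the extragradient method in [16, 17].

Section 2 recalls the method and Section 3 contains its analysis. Section 4 examines the sharpness of the results and returns to (1).

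**Notation.** The norm is Euclidean, and $P_E$ is the projection onto $E$, which is nonexpansive. The normal cone at $w\in E$ is
$$N_E(w)=\{\nu:\nu^T(x-w)\le0\ \ \forall x\in E\}.$$
We use that $N_E$ is monotone and that $x-P_E[x]\in N_E(P_E[x])$.

## 2. Algorithm

We state the method of [1] with zero tolerance, writing $G_k=G(w_k)$.

**Algorithm 2.1 (DF-MLSCD).**

**Input.** $w_0\in E$, $\xi\in(0,1)$, $\kappa>0$, $\gamma>0$. Set $k=0$.

**Step 0.** Stop if $G_k=0$. Otherwise let $d_0=-G_0$ and, for $k\ge1$,

$$d_k=-G_k+\delta_k\Big(I-\frac{G_kG_k^T}{\|G_k\|^2}\Big)s_{k-1},\qquad \delta_k=\max\Big\{0,\frac{\min\{y_{k-1}^TG_k,\ \|G_k\|^2\}}{-G_{k-1}^Td_{k-1}}\Big\},$$

where $y_{k-1}=G_k-G_{k-1}$.

**Step 1.** Let $\alpha_k$ be the largest $\alpha\in\{\kappa,\kappa\xi,\kappa\xi^2,\dots\}$ such that

$$-G(w_k+\alpha d_k)^Td_k\ge\gamma\alpha\|d_k\|^2. \tag{5}$$

**Step 2.** Put $s_k=\alpha_kd_k$, $z_k=w_k+s_k$ and $g_k=G(z_k)$.

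**Step 3.** Put $\varrho_k=-g_k^Ts_k/\|g_k\|^2$ and $w_{k+1}=P_E[w_k-\varrho_kg_k]$.

**Step 4.** Increase $k$ by one and go to Step 0.

If the algorithm stops, it has solved (3). We therefore assume throughout that $G_k\ne0$ for all $k$.

**Lemma 2.2.** *If $G$ is continuous, Algorithm 2.1 is well defined, and*

$$G_k^Td_k=-\|G_k\|^2,\qquad \|d_{k+1}+G_{k+1}\|\le\frac{\|G_{k+1}\|\,\|s_k\|}{\|G_k\|^2}\min\{\|y_k\|,\|G_{k+1}\|\}. \tag{6}$$

*Proof.* The matrix in Step 0 is the orthogonal projector onto $G_k^\perp$. This gives the identity, which is [1, Lemma 2.2]. The denominator of $\delta_{k+1}$ is therefore $\|G_k\|^2$, and the inequality follows from the Cauchy–Schwarz inequality. As $\alpha\to0$, the two sides of (5) tend to $\|G_k\|^2>0$ and $0$, so the line search terminates. Finally, (5) gives $g_k\neq0$ and $\varrho_k>0$. □

## 3. Convergence Analysis

Each result below specifies which of the following conditions it uses.

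**Assumption 3.1.**

*(A1) There is $L>0$ with $\|G(x)-G(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbf R^n$.*

*(A2) $G$ is continuous, and $(G(x)-G(x'))^T(x-x')\ge0$ for all $x,x'\in\mathbf R^n$.*

*(A3) There is $K\ge1$ with $\|G(w)\|\le K\|G(w)+\nu\|$ for all $w\in E$ and $\nu\in N_E(w)$.*

We call $G$ *transversal* if (A3) holds. This means that $-G(w)$, when nonzero, makes an angle of at least $\arcsin(1/K)$ with every outward normal at $w$. We call $G$ *inward* if (A3) holds with $K=1$. Since $N_E(w)$ is a cone, this is equivalent to

$$G(w)^T\nu\ge0\qquad\forall w\in E,\ \nu\in N_E(w), \tag{7}$$

the classical condition for $E$ to be invariant under the flow of $-G$ [18]. Every map is inward when $E=\mathbf R^n$.

Put $\chi=\sqrt{\kappa/\gamma}$ and $D_k=\varrho_k\|g_k\|$. The first lemma collects step estimates of a standard type. None of them needs bounded iterates.

**Lemma 3.2.** *Let (A2) hold.*

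*(i) For all $k$, we have $\varrho_k\le1/\gamma$ and $\|w_{k+1}-w_k\|\le D_k\le\|s_k\|\le\chi\|G_k\|$.*

*(ii) Under (A1), there is $\mu>0$, depending only on $L,\kappa,\gamma,\xi$, such that*

$$D_k\ge\mu\|G_k\|\qquad\forall k\ge0. \tag{8}$$

*(iii) If $G$ is uniformly continuous on $\mathbf R^n$ and $\inf_k\|G_k\|>0$, then (8) holds for some $\mu>0$.*

*Proof.* (i) By (5), monotonicity and (6),
$$\gamma\|s_k\|^2\le-g_k^Ts_k\le-G_k^Ts_k\le\kappa\|G_k\|^2.$$
Hence $\|s_k\|\le\chi\|G_k\|$. The Cauchy–Schwarz inequality gives $D_k\le\|s_k\|$, and $w_k\in E$ gives $\|w_{k+1}-w_k\|\le D_k$. Also $\varrho_k\|g_k\|^2\ge\gamma\|s_k\|^2\ge\gamma\varrho_k^2\|g_k\|^2$, so $\varrho_k\le1/\gamma$.

(ii) Let $B=1+L\chi$. By (i), both $\|g_k\|$ and $\|G_{k+1}\|$ are at most $B\|G_k\|$. Then (6) gives $\|G_k\|\le\|d_k\|\le\Lambda\|G_k\|$ with $\Lambda=1+\chi B$. Since
$$-G(w_k+\alpha d_k)^Td_k\ge\|G_k\|^2-L\alpha\|d_k\|^2,$$
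condition (5) holds for every $\alpha\le\bar\alpha:=1/((L+\gamma)\Lambda^2)$. Thus $\alpha_k\ge\min\{\kappa,\xi\bar\alpha\}$, and
$$D_k=\frac{-g_k^Ts_k}{\|g_k\|}\ge\frac{\gamma\alpha_k^2\|d_k\|^2}{B\|G_k\|}\ge\frac{\gamma\min\{\kappa,\xi\bar\alpha\}^2}{B}\|G_k\|.$$

(iii) For every $t>0$ there is $L_t$ with $\|G(x)-G(x')\|\le t+L_t\|x-x'\|$ for all $x,x'$. This follows by cutting the segment $[x,x']$ into short pieces. Let $\varepsilon=\inf_k\|G_k\|$. The bounds on $g_k$, $G_{k+1}$ and $d_k$ in (ii) then hold with $B=2+L_\varepsilon\chi$ and $\Lambda=1+\chi B$. For $t=\varepsilon/(2\Lambda)$ we get
$$-G(w_k+\alpha d_k)^Td_k\ge\tfrac12\|G_k\|^2-L_t\alpha\|d_k\|^2.$$
The rest of (ii) applies with $\bar\alpha=1/(2(L_t+\gamma)\Lambda^2)$. □

**Lemma 3.3.** *Under (A2), every $q\in E$ satisfies*

$$\|w_{k+1}-q\|^2\le\|w_k-q\|^2-D_k^2+2\varrho_kG(q)^T(q-z_k). \tag{9}$$

*Proof.* Since $\varrho_kg_k^T(w_k-z_k)=D_k^2$,
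$$\|w_{k+1}-q\|^2\le\|w_k-\varrho_kg_k-q\|^2=\|w_k-q\|^2-D_k^2+2\varrho_kg_k^T(q-z_k).$$
By monotonicity, $g_k^T(q-z_k)\le G(q)^T(q-z_k)$. □

When $G(q)=0$, (9) is the usual Fejér inequality. Otherwise its last term can grow with the distance from $q$ to $z_k$. We remove this dependence by letting $q$ move.

For $q\in E$ and $\lambda>0$, let $J_\lambda(q)$ be the point $x\in E$ with

$$(q-x)/\lambda\in G(x)+N_E(x).$$

Under (A2) this point exists and is unique, because a variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution [19, Theorem 2.3.3]. Given $p\in E$, define

$$p_0=p,\qquad p_{k+1}=J_{\varrho_k}(p_k),\qquad h_k=G(p_{k+1}).$$

These points are used only in the proofs.

**Lemma 3.4.** *Let (A2) hold.*

*(i) For all $k$,*

$$\|w_{k+1}-p_{k+1}\|^2\le\|w_k-p_k\|^2-\|p_{k+1}-p_k\|^2-D_k^2-2\varrho_kh_k^Ts_k. \tag{10}$$

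*(ii) Under (A3), $\|h_k\|\le K\|G(p)\|$ for all $k$.*

*(iii) If $G$ is inward, then $q-J_\lambda(q)=\lambda G(J_\lambda(q))$ for all $q\in E$ and $\lambda>0$.*

*Proof.* (i) The vector $p_k-p_{k+1}-\varrho_kh_k$ is normal to $E$ at $p_{k+1}$, and $w_k\in E$. Therefore
$$2\varrho_kh_k^T(w_k-p_{k+1})\ge2(p_k-p_{k+1})^T(w_k-p_{k+1})=\|p_k-p_{k+1}\|^2+\|w_k-p_{k+1}\|^2-\|w_k-p_k\|^2.$$
Use this to bound $\|w_k-p_{k+1}\|^2$ in (9) with $q=p_{k+1}$. The two terms containing $h_k$ add up to $2\varrho_kh_k^T(w_k-z_k)$, which gives (10).

(ii) Put $r_0=G(p)$ and $r_{k+1}=(p_k-p_{k+1})/\varrho_k$, so that $r_k\in G(p_k)+N_E(p_k)$ for all $k$. Monotonicity of $G+N_E$ gives $(r_k-r_{k+1})^Tr_{k+1}\ge0$, and hence $\|r_{k+1}\|\le\|r_k\|$. By (A3), $\|h_k\|\le K\|r_{k+1}\|\le K\|G(p)\|$.

(iii) Write $x=J_\lambda(q)$ and $q-x=\lambda(G(x)+\nu)$ with $\nu\in N_E(x)$. Since $q\in E$, we have $\nu^T(G(x)+\nu)\le0$. Together with (7), this forces $\nu=0$. □

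**Theorem 3.5.** *Let (A1) and (A2) hold, and let $\mu$ be as in Lemma 3.2(ii). Take any $p\in E$ and $N\ge1$, and put $\eta=\|G(p)\|$ and $R=\|w_0-p\|$. Then*

$$\min_{k<N}\|G(w_k)\|\le\max\Big\{\frac{\sqrt2\,R}{\mu\sqrt N},\ \frac{8\chi\eta}{\gamma\mu^2},\ \frac1\mu\sqrt{\frac{8\eta R}{\gamma}}\Big\}. \tag{11}$$

*If (A3) also holds, then*

$$\Big(\frac1N\sum_{k<N}\|G(w_k)\|^2\Big)^{1/2}\le\frac{R}{\mu\sqrt N}+\frac{2K\chi}{\gamma\mu^2}\,\eta. \tag{12}$$

*Proof.* Let $\varepsilon$ be the left side of (11), and suppose that it exceeds the last two terms of the maximum. If $k<N$ and $\|w_k-p\|\le R$, Lemma 3.2(i) gives
$$2\varrho_kG(p)^T(p-z_k)\le\frac{2\eta R}{\gamma}+\frac{2\eta\chi}{\gamma}\|G_k\|\le\frac{\mu^2}2\|G_k\|^2.$$
Then (8) and (9) yield $\|w_{k+1}-p\|^2\le\|w_k-p\|^2-\mu^2\varepsilon^2/2$. By induction this holds for all $k<N$. Hence $N\mu^2\varepsilon^2\le2R^2$, which proves (11).

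Now assume (A3), and let $X$ be the left side of (12). Lemmas 3.2 and 3.4 give
$$\|w_{k+1}-p_{k+1}\|^2\le\|w_k-p_k\|^2-\mu^2\|G_k\|^2+\frac{2K\chi\eta}{\gamma}\|G_k\|.$$
Summing over $k<N$ and using $\sum_{k<N}\|G_k\|\le NX$, we obtain
$$X^2\le\frac{R^2}{\mu^2N}+\frac{2K\chi\eta}{\gamma\mu^2}X.$$
For $a,a'\ge0$, the inequality $X^2\le a^2+a'X$ implies $X\le a+a'$. This proves (12). □

We can now replace solvability in [1, Theorem 3.4] by weaker conditions.

**Theorem 3.6.** *Let $G$ be monotone and uniformly continuous on $\mathbf R^n$, and let the input of Algorithm 2.1 be arbitrary.*

*(i) If $\inf_{p\in E}(1+\|p\|)\|G(p)\|=0$, then $\liminf_{k\to\infty}\|G(w_k)\|=0$.*

*(ii) If (A3) holds, then $\liminf_{k\to\infty}\|G(w_k)\|=0$ if and only if $\inf_{p\in E}\|G(p)\|=0$.*

*Proof.* Necessity in (ii) is clear, because $w_k\in E$. For the other assertions, suppose that (4) fails. No $G_k$ vanishes, so $\varepsilon=\inf_k\|G_k\|>0$. By Lemma 3.2(iii), (8) holds with some $\mu>0$. The proof of Theorem 3.5 uses (A1) only through (8). Thus (11), and under (A3) also (12), hold with this $\mu$ for all $p$ and $N$.

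Let $N\to\infty$. In case (i), $p$ can be chosen to make both $\eta$ and $\eta R$ arbitrarily small, so (11) gives $\varepsilon=0$. In case (ii), $\eta$ can be made arbitrarily small, so (12) gives $\varepsilon=0$. Both conclusions contradict $\varepsilon>0$. □

When $\inf_E\|G\|>0$, (12) shows that the method approaches this value up to a constant factor. We next remove the factor and pass to the last iterate, for inward maps and for

$$\kappa\le\min\Big\{\frac14,\ \frac1{20(L+\gamma)}\Big\}. \tag{13}$$

Set $y_{-1}=0$ and define

$$e_k=-s_k-\varrho_kg_k,\qquad \beta_k=\|G_k-g_k\|,\qquad \theta_k=\beta_k+\|y_{k-1}\|,\qquad V_k=\|G_k\|^2+\tfrac14\|y_{k-1}\|^2.$$

The number $\varrho_k$ minimizes $t\mapsto\|s_k+tg_k\|$. Hence $e_k\perp g_k$ and $\|s_k\|^2=D_k^2+\|e_k\|^2$.

**Lemma 3.7.** *Let (A1), (A2), (7) and (13) hold. Then, for all $k$,*

$$\kappa/2\le\varrho_k\le2\kappa,\qquad \|e_k\|\le\kappa\theta_k,\qquad V_{k+1}\le V_k-\theta_k^2/16.$$

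*Proof.* We first show by induction that

$$\|d_k+G_k\|\le\min\{\|y_{k-1}\|,\|G_k\|\}. \tag{14}$$

This is trivial for $k=0$. If it holds for $k$, then $\|d_k\|\le2\|G_k\|$, and so $(L+\gamma)\kappa\|d_k\|^2\le\|G_k\|^2$. Thus $\alpha_k=\kappa$ and $\|s_k\|\le2\kappa\|G_k\|$. It follows that $\beta_k\le0.1\|G_k\|$ and $\|G_{k+1}\|\le1.1\|G_k\|$. The fraction in (6) is then at most $2.2\kappa\le1$, which proves (14) for $k+1$.

These estimates also give
$$0.8\|G_k\|^2\le-g_k^Td_k\le1.2\|G_k\|^2,\qquad 0.9\|G_k\|\le\|g_k\|\le1.1\|G_k\|.$$
Hence $\kappa/2\le\varrho_k\le2\kappa$. By the minimizing property of $\varrho_k$ and (14),
$$\|e_k\|\le\kappa\|d_k+g_k\|\le\kappa\theta_k.$$

Next write $w_{k+1}=w_k-\varrho_k(g_k+\nu_k)$ with $\nu_k\in N_E(w_{k+1})$, and put $f_k=\|G_{k+1}-g_k\|$. From $w_k\in E$ and (7),

$$g_k^T\nu_k\le-\|\nu_k\|^2,\qquad G_{k+1}^T\nu_k\ge0. \tag{15}$$

Thus $\|\nu_k\|^2\le(G_{k+1}-g_k)^T\nu_k$, so $\|\nu_k\|\le f_k$. Since $w_{k+1}-z_k=e_k-\varrho_k\nu_k$, (A1) gives $f_k\le\theta_k/20+f_k/10$. In particular, $f_k\le\theta_k/10$ and $\|y_k\|\le\beta_k+f_k\le1.1\beta_k+0.1\|y_{k-1}\|$. By the Cauchy–Schwarz inequality,

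$$f_k^2\le0.02(\beta_k^2+\|y_{k-1}\|^2),\qquad \|y_k\|^2\le1.32\beta_k^2+0.12\|y_{k-1}\|^2. \tag{16}$$

Monotonicity at $w_k$ and $w_{k+1}$ gives $y_k^T(g_k+\nu_k)\le0$. Using (15), we find
$$y_k^Tg_k\le(G_k-G_{k+1})^T\nu_k\le G_k^T\nu_k\le\beta_k\|\nu_k\|-\|\nu_k\|^2\le\beta_k^2/4.$$
Consequently,
$$\|G_{k+1}\|^2-\|G_k\|^2=2y_k^Tg_k+f_k^2-\beta_k^2\le f_k^2-\beta_k^2/2.$$
With (16), this yields
$$V_{k+1}-V_k\le-0.15\beta_k^2-0.2\|y_{k-1}\|^2\le-\theta_k^2/16.\qquad\square$$

A continuous monotone map on $\mathbf R^n$ is maximal monotone, so the closure of its range is convex [20, Chapters 20–21]. Let $v$ be the element of least norm in this closure.

**Theorem 3.8.** *Let (A1) and (A2) hold, let $G$ be inward, and let $\kappa$ satisfy (13). Then, for every $p\in E$ and $N\ge0$,*

$$\|G(w_N)\|\le\|G(p)\|+\frac{20\|G(p)\|+3\|w_0-p\|/\kappa}{\sqrt{N+1}}. \tag{17}$$

*Moreover, $G(w_k)\to v$ and $\|v\|=\inf_{p\in E}\|G(p)\|$.*

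*Proof.* Put $\eta=\|G(p)\|$ and $R=\|w_0-p\|$. Lemma 3.7 gives
$$\sum_k\theta_k^2\le16\|G_0\|^2,\qquad \sum_k\|e_k\|^2\le16\kappa^2\|G_0\|^2.$$
By Lemma 3.4, $\|h_k\|\le\eta$ and $p_k-p_{k+1}=\varrho_kh_k$. Completing the square in (10), we obtain
$$\|w_{k+1}-p_{k+1}\|^2\le\|w_k-p_k\|^2-\|s_k+\varrho_kh_k\|^2+\|e_k\|^2.$$
Therefore $\big(\sum_k\|s_k+\varrho_kh_k\|^2\big)^{1/2}\le R+4\kappa\|G_0\|$. We have $\varrho_k(h_k-g_k)=(s_k+\varrho_kh_k)+e_k$ and $\varrho_k\ge\kappa/2$, so Minkowski's inequality gives
$$\Big(\sum_k\|h_k-g_k\|^2\Big)^{1/2}\le\frac{2R}\kappa+16\|G_0\|.$$

Since $V_k$ is nonincreasing, every $k\le N$ satisfies
$$\|G_N\|\le\sqrt{V_k}\le\|G_k\|+\tfrac12\|y_{k-1}\|\le\eta+\|h_k-g_k\|+\theta_k.$$
Averaging over $k=0,\dots,N$ and applying the Cauchy–Schwarz inequality, we get
$$\|G_N\|\le\eta+\frac{2R/\kappa+20\|G_0\|}{\sqrt{N+1}}.$$
As $\|G_0\|\le\eta+LR$ and $20L\le1/\kappa$, (17) follows. Since $p$ is arbitrary and $w_N\in E$, we conclude that $\|G_N\|\to\inf_E\|G\|$.

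To identify the limit, fix $x\in\mathbf R^n$ and put $h=G(J_\lambda(w_0))$ and $r=(w_0-x)/\lambda$. Lemma 3.4(iii) and monotonicity give $(h-G(x))^T(h-r)\le0$. Thus $h$ lies in the ball with diameter $[G(x),r]$, and $\|h\|\le\|G(x)\|+\|r\|$. Letting $\lambda\to\infty$ shows that $\inf_E\|G\|\le\|G(x)\|$. Hence $\inf_E\|G\|=\|v\|$.

Finally, $v$ is the projection of $0$ onto a closed convex set containing $G_k$. Therefore $\|G_k-v\|^2\le\|G_k\|^2-\|v\|^2\to0$. □

## 4. Examples and Applications

### 4.1. Sharpness of the results

We use the following extension principle. Suppose that $G$ is defined on a subset of $\mathbf R^n$ and satisfies there

$$(G(x)-G(x'))^T(x-x')\ge\|G(x)-G(x')\|^2. \tag{18}$$

This says that $2G-I$ is nonexpansive. By Kirszbraun's theorem [21], a nonexpansive map on a subset of $\mathbf R^n$ has a nonexpansive extension to $\mathbf R^n$. Hence $G$ extends to a map satisfying (18) everywhere, and the extension is monotone and 1-Lipschitz.

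By Theorem 3.6(i), approximate solutions escaping to infinity with $\|G(p)\|=o(1/\|p\|)$ are enough for (4). The first example shows that $O(1/\|p\|)$ is not enough. It also shows that (A3) cannot be omitted from Theorem 3.6(ii).

**Proposition 4.1.** *Let $E=\mathbf R^3_+$. For any $\kappa,\gamma,\xi$, there are a monotone 1-Lipschitz map $G$ and a point $w_0\in E$ such that $\|p\|\,\|G(p)\|$ is constant along a ray in $E$, but $\|G(w_k)\|>1$ for all $k$.*

*Proof.* Let $M=\kappa+2$. For $t\ge2M$ and $0\le a\le\kappa$, define $G$ on a strip and on a ray by
$$G(t,-a,0)=(-2M/t,\ 1,\ 0),\qquad G(t,0,t)=(-2M/t,\ 0,\ M/t).$$
For two such points with first coordinates $t$ and $t'$, put $Q=(t-t')^2/(tt')$. Then $(1/t-1/t')^2\le Q/(4M^2)$, and the two sides of (18) are as follows.

| Points | Left side | Right side is at most |
|---|---|---|
| both in the strip | $2MQ$ | $Q$ |
| both on the ray | $MQ$ | $5Q/4$ |
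| one in each | $2MQ+M-a$ | $Q+5/4$ |

Since $M-a\ge2$, (18) holds, and we extend $G$ to $\mathbf R^3$. On the ray, $\|p\|\,\|G(p)\|=\sqrt{10}\,M$.

Take $w_0=(2M,0,0)$. Suppose that $w_k=(t_k,0,0)$ with $t_k\ge2M$, and that $d_k=-G_k$. Then $z_k$ lies in the strip, so $w_{k+1}=(t_{k+1},0,0)$ with $t_{k+1}>t_k$. It follows that $y_k^TG_{k+1}<0$. Hence $\delta_{k+1}=0$ and $d_{k+1}=-G_{k+1}$. By induction all iterates lie in the strip, where $\|G\|>1$. □

Without (A3), no method can substantially improve the term $\sqrt{\eta R}$ in (11) unless it uses exponentially many evaluations. The proof is a hiding argument in the manner of Nemirovsky and Yudin [22].

**Theorem 4.2.** *Let $n\ge2$, $E=\mathbf R^n_+$, $L,R>0$ and $0<\eta\le LR/2$. Consider the monotone $L$-Lipschitz maps $G$ for which some $p\in E$ satisfies $\|p\|\le R$ and $\|G(p)\|\le\eta$. Suppose that a possibly randomized algorithm accesses $G$ only through at most $T$ evaluations. Suppose also that, for every such map, it returns with probability at least $1/2$ a point $w\in E$ with*
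$$\|G(w)\|\le\sqrt{LR\eta}/12.$$
*Then $T\ge2^{n-2}-1$.*

*Proof.* Dividing $G$ and $\eta$ by $L$, we may take $L=1$. Put
$$\lambda=\eta/R\le\tfrac12,\qquad r=R/8,\qquad \sigma=r\sqrt{\lambda/2}>\sqrt{R\eta}/12.$$
For $(t,x)\in\mathbf R\times\mathbf R^{n-1}$, let $F(t,x)=(\sigma+t/2,\ \lambda x)$. This map satisfies (18), and $\|F\|\ge\sigma$ on $E$.

Let $U$ be a maximal subset of $\{x\in\mathbf R^{n-1}_+:\|x\|\le R\}$ with pairwise distances at least $2r$. The balls of radius $2r$ centered in $U$ cover this set. Comparing volumes gives $|U|\ge(R/(4r))^{n-1}=2^{n-1}$. The cylinders $C_u=\{(t,x):\|x-u\|<r\}$, $u\in U$, are disjoint.

For $u\in U$, set $G^u=F$ outside $C_u$, and set $G^u(0,u)=(0,\lambda u)$. For the points $(0,u)$ and $(t,x)\notin C_u$, the left side of (18) minus the right side equals
$$t^2/4-\sigma^2+\lambda(1-\lambda)\|x-u\|^2\ge-\sigma^2+\lambda r^2/2=0.$$
So $G^u$ extends to a map of the stated class, with $p=(0,u)$.

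Fix the random choices of the algorithm and answer its queries with $F$. The queries and the output meet at most $T+1$ cylinders. For every other $u$, the run on $G^u$ is identical, and its output is infeasible or has residual at least $\sigma$. Averaging over $u$ and over the random choices gives $1/2\le(T+1)/2^{n-1}$. □

**Example 4.3 (a restriction on $\kappa$ is needed in Theorem 3.8).** Suppose that $\kappa L\ge1$ and $\gamma\kappa<1$. Let $E=\mathbf R^2$ and $G(x,t)=(L\max\{x,0\},1)$, so that $\inf\|G\|=1$. Choose $x_0>0$ with $L^2x_0^2+1=1/(\gamma\kappa)$, and start at $(x_0,0)$.

The trial step $\kappa$ gives $g_0=(0,1)$ and satisfies (5) with equality. Then $w_1=(x_0,-\kappa)$ and $y_0=0$, so the same step repeats forever. Hence $\|G(w_k)\|=(\gamma\kappa)^{-1/2}>1$ for all $k$.

**Example 4.4 (the order $R/\sqrt N$ is exact for this method).** Let $E=\mathbf R^2$ and $G(x,t)=\omega(-t,x)$ with $\omega=1/(\kappa\sqrt N)$. This map is monotone, and it is $L$-Lipschitz once $N\ge(\kappa L)^{-2}$.

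If $d_k=-G_k$, then $w_{k+1}$ is the projection of $w_k$ onto the line spanned by $z_k$. Thus $y_k^TG_{k+1}=0$, so $d_{k+1}=-G_{k+1}$. Also $\|w_{k+1}\|^2=\|w_k\|^2/(1+\alpha_k^2\omega^2)$. For $k\le N$ it follows that
$$\|G(w_k)\|\ge\omega\|w_0\|(1+1/N)^{-N/2}\ge\frac{\|w_0\|}{2\kappa\sqrt N},$$
although $p=0$ is a solution.

### 4.2. Recovery of sparse signals

The map (2) is not monotone for every $A$. For the $1\times1$ matrix $A=3$, its Jacobian on a nonempty open set is $\begin{bmatrix}1&0\\-9&9\end{bmatrix}$, whose symmetric part is indefinite. However, replacing $(A,b,\tau)$ by $(tA,tb,t^2\tau)$ with $t>0$ leaves the minimizers of (1) unchanged. We may therefore normalize so that $\|A\|^2\le2$.

**Corollary 4.5.** *Let $\|A\|^2\le2$. Then the map (2) is monotone, $\sqrt{17}$-Lipschitz and inward on $E=\mathbf R^{2m}_+$. Let $\kappa$ satisfy (13) with $L=\sqrt{17}$.*

*(i) If $S$ is the solution set of (3), then*
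$$\|G(w_N)\|\le\frac{3\operatorname{dist}(w_0,S)}{\kappa\sqrt{N+1}}.$$

*(ii) Let $\bar x$ have $j$ nonzero entries and satisfy $\|A^T(A\bar x-b)\|_\infty\le\tau$. If $\bar w$ stacks its positive and negative parts, then*
$$\|G(w_N)\|\le2\tau\sqrt j+\frac{40\tau\sqrt j+3\|w_0-\bar w\|/\kappa}{\sqrt{N+1}}.$$

*Proof.* We have $\|H\|=2\|A\|^2\le4$ and $G(w)=w-P_E[w-Hw-c]$. Put $u=w-w'$ and $g=G(w)-G(w')$. As in Solodov and Tseng [23], the projection inequality gives $(u-g)^T(g-Hu)\ge0$. Hence
$$g^Tu\ge\|g\|^2+u^THu-g^THu\ge\|g\|^2-\tfrac14g^THg\ge0.$$
Also $|g_i|\le\max\{|u_i|,|(Hu)_i|\}$, so $\|g\|^2\le17\|u\|^2$.

A normal vector at $w\in E$ is nonpositive and is supported on the indices where $w_i=0$. At those indices $G(w)_i\le0$, so (7) holds.

Problem (1) has a minimizer, so $S\neq\emptyset$, and (i) is (17) with $p\in S$. In (ii), all entries of $H\bar w+c$ lie in $[0,2\tau]$. Thus $G(\bar w)$ vanishes off the support of $\bar w$, and $\|G(\bar w)\|\le2\tau\sqrt j$. Now apply (17) with $p=\bar w$. □

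## Conclusion

The global convergence of DF-MLSCD does not depend on the existence of a solution. For monotone, uniformly continuous, transversal maps, the necessary condition $\inf_E\|G\|=0$ is also sufficient for (4). For monotone, Lipschitz, inward maps and a small initial step-length, the residual norms converge to $\inf_E\|G\|$, with a last-iterate bound that is independent of the dimension. Without a boundary condition, the decay $o(1/\|p\|)$ of approximate solutions is sufficient, while $O(1/\|p\|)$ is not. We do not know whether uniform continuity can be weakened to continuity in Theorem 3.6.
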